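# FOLLOWING THE MAX-MARGIN RAY: A SHORT PROOF OF SCORE CONCENTRATION IN MULTI-TOKEN PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a one-layer linear-attention model, multi-token prediction (MTP) concentrates attention on cues that predict both future tokens. Anonymous (2026) proved that the attention scores equal $c_q^\star\log t+O(\sqrt{\log t})$, where $c_q^\star$ is a max-margin vector supported on these cues. That proof first controls the direction of the scores and then recovers their growth rate. We obtain both from one differential inequality. We compare the scores with a point moving along the max-margin ray, at a speed for which the unknown training loss cancels. The dynamical argument uses only convexity and Bernoulli's inequality, and it needs no formula for the gradient. It proves the full theorem under the original assumptions, with explicit constants at every training time. It also proves the companion theorem for next-token prediction (NTP).

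## 1 INTRODUCTION

Training a language model to predict several future tokens can improve its sample efficiency (Gloeckle et al., 2024). Anonymous (2026) identified one mechanism in a linear-attention model with two prediction heads. Their main result, Theorem 3.5, states that cues agreeing with both targets acquire scores $G^{-1}\log t+O(\sqrt{\log t})$, where $G$ is the scale of the readouts. Every other score is $O(\sqrt{\log t})$.

The proof of this result has several stages. It shows that the loss vanishes and the average full-cue score diverges, estimates a ratio of softmax-weighted margins, integrates a Lyapunov inequality for the normalized scores, and inverts a two-sided differential inequality to recover the time scale. The multiclass theorems of Soudry et al. (2018) and Ravi et al. (2024) offer no shortcut, because their nondegeneracy hypothesis fails once a prefix contains an uninformative cue (Remark B.1).

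Convexity suggests a more direct route. Gradient flow approaches any point of smaller loss, at a rate bounded below by the loss difference. Points far along the max-margin ray have small loss, so the scores should follow a point that moves along this ray slowly enough. We therefore ask:

> *Can one moving comparison point determine both the direction and the growth rate of the attention scores?*

We show that the point $c\log(1+\eta t/\|c\|^2)$ does so, where $c$ is the max-margin vector and $\eta$ is the flow rate.

**Our contributions.** The argument has three parts.

• *A tracking inequality.* For gradient flow on a separable linear cross-entropy, we bound the squared distance to the moving point by an explicit quantity of order $\log t$ (Lemma 3.2). The proof takes a few lines and requires no preliminary estimate on the trajectory.

• *Score concentration under MTP.* Two identities for the margin vectors then give the main theorem of Anonymous (2026), together with a finite-time bound (Theorem 3.4).

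• *Score allocation under NTP.* The same inequality gives their NTP theorem, whose original proof is a second dynamical analysis (Theorem 4.1).

The model, its reduction to attention scores, and the two margin identities are due to Anonymous (2026). We reprove everything we use from that paper. Appendix A describes the earlier ideas on which the tracking inequality builds.

## 2 Problem Setup

*Notation.* The vocabulary $\mathcal V$ has $V$ tokens. We write $e_x$ for the coordinate vector of token $x$, $\mathbf 1$ for the all-ones vector, $\mathbb 1\{\cdot\}$ for an indicator, and $\|\cdot\|$ for the Euclidean norm.

### 2.1 Model and Targets

The training samples are indexed by a finite set $\mathcal D$. Sample $i$ consists of a prefix and two targets $y_i^{(1)},y_i^{(2)}\in\mathcal V$. The matrix $X_i$ has the one-hot prefix tokens as its columns, and $\mathcal X_i$ is the set of these tokens. The last token $q_i$ is the query. On a prefix $X$ with query $q$, head $h\in\{1,2\}$ predicts

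$$p_h(\cdot\mid X)=\operatorname{softmax}\big(W_{uv}^{(h)}XX^\top W_{kq}e_q\big),\qquad W_{uv}^{(h)},\,W_{kq}\in\mathbb R^{V\times V}.$$

### 2.2 Cue Roles and Data Assumptions

Each token $x$ has two fixed *collocations* $n_1(x),n_2(x)\in\mathcal V$. We say that $x\in\mathcal X_i$ *matches horizon $h$* in sample $i$ if $n_h(x)=y_i^{(h)}$. A *full cue* matches both horizons, a *near cue* matches only the first, and an *uninformative cue* matches neither.

**Assumption 1** (Anonymous, 2026)**.** The following hold for every sample $i$.

- *Distinct tokens.* No token is repeated in the prefix.
- *Prefix consistency.* A token that matches horizon 2 also matches horizon 1.
- *Unique full cue.* Exactly one token $x_i^\star\in\mathcal X_i$ is a full cue.
- *Inactive class.* For each $h$, some output $\bar a_i^{(h)}\ne y_i^{(h)}$ lies outside $\{n_h(x):x\in\mathcal X_i\}$.
- *Role consistency.* If $q_j=q_i$, every token of $\mathcal X_i\cap\mathcal X_j$ matches the same horizons in samples $i$ and $j$.

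## 3 MTP Training and Score Concentration

### 3.1 Two-Stage Training

Training starts from $W_{uv}^{(1)}=W_{uv}^{(2)}=0$ and $W_{kq}=\mathbf 1\mathbf 1^\top$. Let $\mathcal V_{\rm c}=\bigcup_i\mathcal X_i$.

**Assumption 2** (Stage 1 data)**.** For each $x\in\mathcal V_{\rm c}$, Stage 1 has exactly one example, with prefix $[e_x]$ and targets $n_1(x),n_2(x)$.

**Stage 1: readouts.** With $W_{kq}$ fixed, each readout takes $K_1\ge1$ gradient-descent steps of size $\eta_1>0$ on its average cross-entropy over these examples. The resulting matrices $\widehat W_{uv}^{(h)}$ are then frozen.

**Stage 2: attention.** The matrix $W_{kq}(t)$ follows gradient flow at rate $\eta_{\rm flow}>0$ on

$$\mathcal L_{\rm MTP}=-\frac1{|\mathcal D|}\sum_{i\in\mathcal D}\sum_{h=1}^2\log p_h\big(y_i^{(h)}\mid X_i\big).$$

We set $\eta=\eta_{\rm flow}/|\mathcal D|$. Asymptotic statements refer to $t\to\infty$ with everything else fixed.

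### 3.2 Reduction to Attention Scores

Fix a query $q$ that occurs in training. Its samples, tokens, and full cues are

$$\mathcal D_q=\{i:q_i=q\},\qquad \mathcal U_q=\bigcup_{i\in\mathcal D_q}\mathcal X_i,\qquad \mathcal F_q=\{x_i^\star:i\in\mathcal D_q\}.$$

The score vector $s_q(t)\in\mathbb R^{\mathcal U_q}$ has coordinates $s_{x,q}(t)=e_x^\top W_{kq}(t)e_q$, so $s_q(0)=\mathbf 1$.

**Proposition 3.1** (Score flow; Anonymous, 2026)**.** *Under Assumptions 1 and 2, there is $G>0$ such that $\widehat W_{uv}^{(h)}e_x=G(e_{n_h(x)}-\mathbf 1/V)$ for both heads and all $x\in\mathcal V_{\rm c}$. The scores satisfy $\dot s_q=-\eta\nabla\mathcal L_q(s_q)$, where*

$$\mathcal L_q(s)=\sum_{i\in\mathcal D_q}\sum_{h=1}^2\log\Big(1+\sum_{a\ne y_i^{(h)}}e^{-\langle s,\phi_{i,a}^{(h)}\rangle}\Big),\tag{1}$$

$$[\phi_{i,a}^{(h)}]_x=G\,\mathbb 1\{x\in\mathcal X_i\}\Big(\mathbb 1\{n_h(x)=y_i^{(h)}\}-\mathbb 1\{n_h(x)=a\}\Big).\tag{2}$$

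### 3.3 Tracking the Max-Margin Ray

Equation (1) is an instance of a *linear cross-entropy*,

$$\mathcal L(s)=\sum_b\log\Big(1+\sum_{j\in J_b}e^{-\langle s,\phi_j\rangle}\Big),\tag{3}$$

where the sets $J_b$ partition $\{1,\dots,N\}$. We call $\phi_1,\dots,\phi_N$ the *margin vectors*. As a sum of log-sum-exp functions of linear forms, $\mathcal L$ is convex. Its gradient is smooth and bounded, so its gradient flow exists for all time.

We consider two conditions on a nonzero vector $c$:

- **(C1)** $\langle c,\phi_j\rangle\ge1$ for every $j$.
- **(C2)** $c/\|c\|^2$ is a convex combination of the $\phi_j$.

Such a vector is the max-margin solution, that is, the unique shortest vector satisfying (C1). Indeed, if $c'$ also satisfies (C1), averaging with the weights in (C2) gives $\langle c',c\rangle\ge\|c\|^2$, and hence $\|c'\|^2\ge\|c\|^2+\|c'-c\|^2$.

**Lemma 3.2** (Tracking inequality)**.** *Let $\mathcal L$ be as in (3), and let $c$ satisfy (C1) and (C2). Put $T(t)=1+\eta t/\|c\|^2$. Every solution of $\dot s=-\eta\nabla\mathcal L(s)$ satisfies*

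$$\|s(t)-c\log T(t)\|^2\le\|s(0)\|^2+2N\|c\|^2\log T(t),\qquad t\ge0.$$

**Proposition 3.3** (MTP margin structure)**.** *Under Assumption 1, $c_q^\star=\frac1G\sum_{x\in\mathcal F_q}e_x$ satisfies (C1) and (C2) for $\mathcal L_q$.*

**Theorem 3.4** (MTP score concentration)**.** *Under Assumptions 1 and 2, put $T(t)=1+\eta G^2t/|\mathcal F_q|$. For all $t\ge0$,*

$$\|s_q(t)-c_q^\star\log T(t)\|^2\le|\mathcal U_q|+\frac{4(V-1)|\mathcal D_q||\mathcal F_q|}{G^2}\log T(t).\tag{4}$$

*In particular,*

$$s_q(t)=c_q^\star\log t+O\big(\sqrt{\log t}\big).\tag{5}$$

*Thus $s_{x,q}(t)=G^{-1}\log t+O(\sqrt{\log t})$ for $x\in\mathcal F_q$, and $s_{x,q}(t)=O(\sqrt{\log t})$ for $x\in\mathcal U_q\setminus\mathcal F_q$. In each training prefix, the full cue leads every other token by $G^{-1}\log t+O(\sqrt{\log t})$.*

*Proof sketch.* Let $z=c_q^\star\log T$ and differentiate $\|s_q-z\|^2/(2\eta)$. *Step 1: Motion of the scores.* By convexity, this contributes at most $\mathcal L_q(z)-\mathcal L_q(s_q)$. *Step 2: Motion of the comparison point.* By (C2) and Bernoulli's inequality, this contributes at most $\mathcal L_q(s_q)$. The sum is at most $\mathcal L_q(z)$, which is $O(1/T)$ by (C1), and integration gives (4). Appendix B contains the complete proof.

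**Remark 3.5.** Theorem 3.4 contains Theorem 3.5 of Anonymous (2026) and its formal version, Theorem C.6. The two occurrences of $\mathcal L_q(s_q)$ cancel, so we never need to wait for the loss to become small or the margins positive. This is why (4) holds from time zero.

## 4 Extension to Next-Token Prediction

The matched NTP model has the same data, first readout, initialization, and flow rate, but keeps only the $h=1$ terms in Stage 2. For $i\in\mathcal D_q$, set

$$\psi_i=G\sum_{x\in\mathcal X_i:\ n_1(x)=y_i^{(1)}}e_x .$$

Let $d_q$ be the shortest vector with $\langle d_q,\psi_i\rangle\ge1$ for all $i\in\mathcal D_q$. The next result contains Theorem 4.1 of Anonymous (2026).

**Theorem 4.1** (NTP score allocation)**.** *Under Assumptions 1 and 2, put $T(t)=1+\eta t/\|d_q\|^2$. For all $t\ge0$,*

$$\|s_q^{\rm NTP}(t)-d_q\log T(t)\|^2\le|\mathcal U_q|+2(V-1)|\mathcal D_q|\,\|d_q\|^2\log T(t).$$

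*In particular, $s_q^{\rm NTP}(t)=d_q\log t+O(\sqrt{\log t})$.*

The proof, in Appendix C, checks (C1) and (C2) for $d_q$ and applies Lemma 3.2.

## 5 Conclusion

Score concentration under MTP and score allocation under NTP follow from one convexity estimate against a moving point. The structural assumptions serve to put the loss in the form (3) and to identify the ray along which that point moves. The resulting bounds are explicit at every time. We do not claim that the order $\sqrt{\log t}$ of the remainder is optimal.

# A Related Work

**Cue selection under MTP.** Anonymous (2026) builds on the collocation model and two-stage protocol of Huang et al. (2024). Their Lemma C.4 applies convexity against a fixed point on the max-margin ray, and they use it to show that the loss vanishes. The direction and scale of the scores are then obtained in their Lemma C.5 and Theorem C.6, and again for NTP in Theorem D.3. Our Lemma 3.2 lets the comparison point move and replaces all of these dynamical arguments.

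**Implicit bias on separable data.** The idea of bounding the growth of the squared residual from $c\log t$ is due to Soudry et al. (2018). They prove that the loss vanishes and then estimate the gradient term by term. For binary classification, this gives the sharper remainder $O(\log\log t)$ on every separable dataset. Their multiclass theorem and that of Ravi et al. (2024) give a bounded remainder, under a hypothesis that requires a positive dual multiplier on every tight constraint.

Ji & Telgarsky (2018) supply the other ideas closest to ours. They use a fixed comparison point of logarithmic length to bound the risk; Shamir (2021) also uses a convexity comparison for gradient flow. To obtain the direction, Ji & Telgarsky (2018; 2021) combine the dual representation (C2) with the Fenchel–Young inequality. That argument is short for the exponential loss, but it needs separate bounds on the norm, and a warm start for the logistic loss. Our inequality (6) is an elementary Fenchel–Young bound. We use it inside the derivative of the residual, where it cancels the loss and gives direction and scale together. The nearest-point description of the max-margin vector in Appendix C is classical (Bennett & Bredensteiner, 2000).

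**Comparison curves for convex flows.** Bounding the distance between a gradient flow and an approximate solution by convexity is standard in a posteriori error analysis (Nochetto et al., 2000). It is closely related to the Brézis–Ekeland–Nayroles principle (see Antil et al., 2026), and Lemma 3.2 is an estimate of this type. In classification, Xiao & Jia (2026) compare logistic gradient descent with a piecewise-linear path as the initialization grows. Time scales like our $T(t)$ appear in risk and norm bounds for the exponential loss (see Bao, 2026). Our contribution is the pairing of this time scale with (6), which we have not seen in earlier work.

# B Proofs for MTP Training and Score Concentration

## B.1 Readouts and Score Flow

*Proof of Proposition 3.1.* On the prefix $[e_x]$, the attention output is $e_xe_x^\top\mathbf 1\mathbf 1^\top e_x=e_x$. The logit vector is therefore the column $w=W_{uv}^{(h)}e_x$, which enters no other Stage 1 example. With $n=n_h(x)$, one step adds $\frac{\eta_1}{|\mathcal V_{\rm c}|}(e_n-\operatorname{softmax}(w))$ to $w$. If $w=g(e_n-\mathbf 1/V)$, then

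$$e_n-\operatorname{softmax}(w)=\frac{V}{e^g+V-1}\,(e_n-\mathbf 1/V).$$

Starting from $g=0$, each step thus preserves this form and increases $g$ by a positive amount that does not depend on $x$ or $h$. Let $G$ be the value of $g$ after $K_1$ steps.

In Stage 2, distinctness of the tokens makes the head-$h$ logit vector of a sample $i\in\mathcal D_q$ equal to $G\sum_{x\in\mathcal X_i}s_{x,q}(e_{n_h(x)}-\mathbf 1/V)$. The target logit minus the logit of $a$ is $\langle s_q,\phi_{i,a}^{(h)}\rangle$. Hence $\mathcal L_{\rm MTP}=|\mathcal D|^{-1}\sum_q\mathcal L_q(s_q)$. The vectors $s_q$ occupy disjoint entries of $W_{kq}$, so each satisfies $\dot s_q=-\eta\nabla\mathcal L_q(s_q)$. □

## B.2 The Tracking Inequality

*Proof of Lemma 3.2.* Suppress the argument $t$, and write $z=c\log T$ and $m=\langle c,s\rangle/\|c\|^2$. By (C1) and $\log(1+u)\le u$, we have $\mathcal L(z)\le N/T$.

By (C2), $m$ is a weighted average of the margins $\langle s,\phi_j\rangle$. One of them is therefore at most $m$, so $\mathcal L(s)\ge\log(1+e^{-m})$. Since $T\ge1$, Bernoulli's inequality gives $(1+e^{-m})^T\ge 1+Te^{-m}\ge Te^{-m}$. Taking logarithms,

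$$\frac{\log T-m}{T}\le\mathcal L(s).\tag{6}$$

Now $\dot z=\eta c/(\|c\|^2T)$, so convexity and (6) give

$$\frac1{2\eta}\frac{d}{dt}\|s-z\|^2
=\langle\nabla\mathcal L(s),z-s\rangle+\frac{\log T-m}{T}
\le\big[\mathcal L(z)-\mathcal L(s)\big]+\mathcal L(s)\le\frac NT .$$

Integrate, using $z(0)=0$ and $\int_0^t\eta\,d\tau/T(\tau)=\|c\|^2\log T(t)$. □

## B.3 Margin Structure and Concentration

*Proof of Proposition 3.3.* Let $i\in\mathcal D_q$. By role consistency, a token of $\mathcal F_q$ that occurs in $\mathcal X_i$ is a full cue there. Uniqueness of the full cue gives

$$\mathcal X_i\cap\mathcal F_q=\{x_i^\star\}.\tag{7}$$

Hence $\langle c_q^\star,\phi_{i,a}^{(h)}\rangle=G^{-1}[\phi_{i,a}^{(h)}]_{x_i^\star}=1$ for both heads and all $a\ne y_i^{(h)}$. This proves (C1).

By prefix consistency and uniqueness, $x_i^\star$ is the only token of $\mathcal X_i$ that matches horizon 2. No token of $\mathcal X_i$ has second collocation $\bar a_i^{(2)}$, so (2) gives $\phi^{(2)}_{i,\bar a_i^{(2)}}=Ge_{x_i^\star}$. Thus $Ge_x$ is a margin vector for every $x\in\mathcal F_q$. Since $\|c_q^\star\|^2=|\mathcal F_q|/G^2$,

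$$\frac{c_q^\star}{\|c_q^\star\|^2}=\frac1{|\mathcal F_q|}\sum_{x\in\mathcal F_q}Ge_x,$$

which proves (C2). □

*Proof of Theorem 3.4.* By Propositions 3.1 and 3.3, Lemma 3.2 applies with $N=2(V-1)|\mathcal D_q|$, $\|c_q^\star\|^2=|\mathcal F_q|/G^2$, and $\|s_q(0)\|^2=|\mathcal U_q|$. This gives (4). Since $\log T(t)=\log t+O(1)$, we obtain (5). The remaining claims follow by reading off coordinates, using (7) for the last one. □

**Remark B.1** (Vanishing multipliers)**.** The proof of Proposition 3.3 shows that every constraint is tight at $c_q^\star$. Suppose that $x$ is uninformative in some sample $i\in\mathcal D_q$. By role consistency, $[c_q^\star]_x=0$ and every margin vector has a nonpositive $x$-coordinate. Since $[\phi^{(1)}_{i,n_1(x)}]_x=-G$, any expression of $c_q^\star$ as a nonnegative combination of margin vectors gives this vector weight zero. The positive-multiplier hypothesis described in Appendix A therefore fails. Condition (C2) allows zero weights.

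# C Proof for NTP Score Allocation

*Proof of Theorem 4.1.* By the computation in Appendix B.1, the NTP scores follow gradient flow on the $h=1$ part of (1). This loss has $N=(V-1)|\mathcal D_q|$ margin vectors.

Each $\psi_i$ has nonnegative entries and a positive entry at $x_i^\star$. The point $u$ of $\operatorname{conv}\{\psi_i:i\in\mathcal D_q\}$ nearest the origin is therefore nonzero. Minimality along the segment from $u$ to $\psi_i$ gives $\langle u,\psi_i-u\rangle\ge0$. Thus $u/\|u\|^2$ satisfies (C1) and (C2) for the vectors $\psi_i$, and the uniqueness argument of Section 3.3 gives $d_q=u/\|u\|^2$.

Each $\psi_i$ equals the margin vector $\phi^{(1)}_{i,\bar a_i^{(1)}}$, so (C2) also holds for the NTP loss. To check (C1), let $x\in\mathcal X_i$ satisfy $n_1(x)\ne y_i^{(1)}$. Role consistency gives $[\psi_j]_x=0$ for every $j\in\mathcal D_q$, and hence $[d_q]_x=0$. For $a\ne y_i^{(1)}$, the vectors $\phi_{i,a}^{(1)}$ and $\psi_i$ differ only in such coordinates, so

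$$\langle d_q,\phi_{i,a}^{(1)}\rangle=\langle d_q,\psi_i\rangle\ge1 .$$

Lemma 3.2 now gives the stated bound, and $\log T(t)=\log t+O(1)$ gives the expansion. □
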